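# Circular Field Motion Planning in 3D: Avoidance of Point Obstacles for Arbitrary Magnetic Field Vectors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Becker, Köhler, Haddadin and Müller determined exactly when a planar robot steered by a circular field (CF) force hits a static point obstacle, and left the three-dimensional problem open. We solve it for every magnetic field vector and every gain. Under the CF force alone, exactly one heading leads to a collision from each position in sensor range and at each nonzero speed. For starts off the plane orthogonal to the field vector, we also find the sharp power law for the clearance.

We then consider finitely many distinct, smoothly moving obstacle points, together with a Lipschitz attractive force of any size. Almost every initial state is collision free unless a relative speed degenerates to zero, where the CF force is undefined. For densely sampled static obstacles in the plane, we obtain a clearance on any fixed time horizon for every trajectory of bounded speed that starts out of sensor range. Finally, fading out the CF force at low speed gives goal convergence among static points for almost all initial states.

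## I. Introduction

A reactive planner computes its command from the current state and the nearby obstacles. It is therefore fast, but its safety is a property of a nonlinear closed loop and has to be proved. For circular fields this loop is singular at every obstacle point. The planner is used in space, among moving point clouds, while its exact analysis concerns one static point in a plane.

*Related work:* Circular fields were introduced in [4] as an alternative to artificial potentials [3]. The version studied here is from [2], where a magnetic field vector selects the way around each obstacle. A different magnetic-field-inspired law, whose avoidance direction follows the robot's velocity, has avoidance guarantees for a single obstacle [5]. The extension to manipulators in [6] is evaluated in simulation and refers to [1] for guarantees.

The closest work is that of Becker et al. [1]. Their Theorem 1 characterizes planar collisions with one static point through two auxiliary states $R,S$, which we also use. Their Theorem 2 admits disturbances under a gain restriction, with a bound that shrinks to zero near the colliding states. Further obstacles and the attractive force are treated as such disturbances. This makes the exceptional set small near an obstacle, but does not show that it has measure zero. Point clouds are discussed qualitatively. General field vectors in 3D and moving obstacles are named as future work, and we know of no later solution.

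For static obstacles, the CF dynamics are a Gaussian thermostat in the sense of [7]. The planar paths around one point are geodesics of a meromorphic connection, whose behavior near a pole is described in [8]. Proving collisions improbable by a volume estimate is a classical idea [9]–[11]. Those results concern volume-preserving flows, whereas the divergence of the CF dynamics is unbounded and takes both signs.

*Contribution:*

1. For one static point in 3D and the CF force alone, we characterize the colliding states for every field vector (Theorem 1). Its planar case is [1, Thm. 1]. Off that plane, we determine the clearance up to constant factors (Theorem 2).
2. We prove collision avoidance for almost all initial states with finitely many distinct moving points, as long as the relative speeds do not degenerate (Theorem 3). The additional force must be locally Lipschitz with linear growth, but no gain or force has to be small. The key fact is that the divergence is bounded below *along colliding trajectories*.
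3. We show that the time needed to cross the sensing zone of a static planar body tends to infinity with the sampling density, and we locate where this can fail in 3D (Theorem 4).
4. Among static points, we prove almost global goal convergence for a variant of the planner that differs from [1] only at low speed (Theorem 5).

Theorem 3 covers Lipschitz versions of the switch that [1] places on the attractive force. It does not cover the discontinuous switch itself. Proposition 1 and Theorem 4 do.

*Notation:* The unit sphere is $\mathbb S^2$, the imaginary unit is $\mathrm j$, and $P(y)=I-yy^T/\|y\|^2$. We write $|A|$ for Lebesgue measure, and $\asymp$ for equality up to positive constant factors. The dimension is $m\in\{2,3\}$. If $m=2$, all motions and forces lie in the plane $x_3=0$, and the field vectors are $\pm e_3$. "Almost all" refers to Lebesgue measure on the states $(x,\dot x)\in\mathbb R^{2m}$.

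## II. Circular Field Motion Planner

### A. Circular Field Force

The robot is a unit point mass at $x$. Each obstacle point $p_i(t)$, $i=1,\dots,N$, carries a unit magnetic field vector $b_i$. Put $d_i=x-p_i$, $r_i=\|d_i\|$ and $v_i=\|\dot d_i\|$. The CF force of [1] with gain $k>0$ is

$$F_i=\frac{k}{r_i^2v_i^2}\,\dot d_i\times\big((d_i\times b_i)\times\dot d_i\big)=\frac{k}{r_i^2}P(\dot d_i)(d_i\times b_i).\tag{1}$$

Thus $F_i\perp\dot d_i$ and $\|F_i\|\le k/r_i$. Let $\chi$ be the indicator of the sensor range $[0,d_{\max}]$. We study

$$\ddot x=\sum_{i=1}^N\chi(r_i)\,g(v_i)\,F_i+G(t,x,\dot x).\tag{2}$$

The *original* force has $g\equiv1$. A *faded* force has a $C^1$ function $g$ with values in $[0,1]$ that vanishes near zero. In that case the $i$-th term is zero at $v_i=0$. A solution is a curve with locally absolutely continuous velocity along which the right-hand side is defined and (2) holds for almost all $t$.

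**Assumption 1.** The $p_i$ are $C^2$ and pairwise distinct at every time. The force $G$ is continuous, and Lipschitz in $(x,\dot x)$ on bounded sets of $(t,x,\dot x)$. On each bounded time interval, $\|G\|\le C(1+\|x\|+\|\dot x\|)$ for some $C$.

### B. Virtual Agents

The virtual agents of [2] change the field vectors during the motion. To include this, fix a countable set of *modes* $(b_1,\dots,b_N,G)$ that satisfy Assumption 1, and allow the mode to change at the multiples of a fixed period. Our exceptional sets will not depend on the mode sequence. The rule that selects the modes is therefore arbitrary and may depend on the state.

## III. Collision Avoidance Proof for One Obstacle

We first derive two estimates that tolerate disturbances (Section III-A). We then characterize the colliding states (Section III-B) and the clearance (Section III-C).

### A. Auxiliary Dynamics

Drop the index $i$ and consider

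$$\ddot d=\gamma(t)F+z(t),\qquad 0\le\gamma\le1,\quad\|z\|\le Z,\tag{3}$$

with measurable $\gamma$ and $z$. As in [1], let $R=d\cdot\dot d=r\dot r$ and $S=(d\times\dot d)\cdot b$. Since $F=kr^{-2}(d\times b+S\dot d/v^2)$, we have $|\dot v|\le Z$ and

$$\dot R=v^2+\gamma k\frac{RS}{r^2v^2}+d\cdot z,\tag{4}$$

$$\dot S=-\frac{\gamma k}{r^2}\|P(\dot d)(d\times b)\|^2+(d\times z)\cdot b.\tag{5}$$

In 3D these equations are not a closed system. They still show that a slow radial approach cannot end in a collision.

**Lemma 1.** Suppose $v\ge v_*>0$ and $rZ\le v_*^2/4$ on an interval $I$. Let $\eta>0$ solve $\eta^2+k\eta/v_*=v_*^2/4$. If $\dot r(t_0)>-\eta$, then $r(t)\ge r(t_0)/2$ for all $t\ge t_0$ in $I$.

*Proof.* By (4) and $|S|\le rv$, at almost every time with $|\dot r|\le\eta$,

$$r\ddot r\ge v^2-\dot r^2-k|\dot r|/v-rZ\ge v_*^2/2.\tag{6}$$

Hence $\dot r$ cannot cross a level in $(-\eta,\eta)$ downwards. After $t_0$, it lies in $(-\eta,0)$ on a possibly empty initial interval and is nonnegative afterwards. On the initial interval,

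$$\frac{d}{dt}\big(\dot r^2-v_*^2\log r\big)=\frac{\dot r}{r}\,(2r\ddot r-v_*^2)\le0.$$

Therefore $r(t)/r(t_0)\ge e^{-\eta^2/v_*^2}\ge e^{-1/4}>1/2$. ∎

**Lemma 2.** Suppose $v\ge v_*>0$ and $r(t)\to0$ as $t\uparrow T<\infty$. Then $S\ge-Zr^2/(2\eta)$ for all $t$ close to $T$.

*Proof.* Lemma 1 applies near $T$ and forces $\dot r\le-\eta$. The speed is bounded, so $S\to0$. By (5), $\dot S\le Zr$. Thus

$$S(t)\ge-Z\int_t^Tr\,dt'\ge-\frac{Z\,r(t)^2}{2\eta}.\qquad∎$$

### B. Collision Avoidance with a Pointlike Obstacle

For the rest of Section III, there is one static obstacle at the origin, $g\equiv1$, $G=0$, $0<r(0)\le d_{\max}$ and $v(0)>0$. Then $v$ and $c=k/v^2$ are constant. A robot that leaves the sensor range never returns, so we may ignore the cutoff. We choose coordinates with $b=e_3$.

Define $n=d/r$, $u=\dot d/v$, $\rho=n\cdot u$ and $\sigma=(n\times u)\cdot b$. With primes denoting derivatives in the time $s=\int v/r\,dt$,

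$$n'=u-\rho n,\qquad u'=c\,(n\times b+\sigma u),\qquad(\log r)'=\rho.\tag{7}$$

Since $|\dot r|\le v$, the time $s$ tends to infinity along every maximal solution. The first two equations define a smooth flow $\phi_s$ on $\mathbb S^2\times\mathbb S^2$. It commutes with rotations about $b$ and with the reflection in the plane $x_3=0$. Differentiation gives

$$\rho'=1-\rho^2+c\sigma\rho,\qquad u_3'=c\sigma u_3,\qquad n_3''=(c\sigma-\rho)n_3'-(1-\rho^2)n_3.\tag{8}$$

In particular, $\{\rho>0\}$ is forward invariant and the sign of $u_3$ is constant.

Let $\mathcal C$ be the set of colliding pairs $(n,u)$. It is invariant under $\phi_s$ for all real $s$. If $\dot r\le-\eta$ throughout, the robot collides in finite time. Otherwise Lemma 1 excludes a collision, and (6) makes $\dot r$ positive in finite time. Hence

$$\mathcal C=\{(n,u):\rho(s)\le0\text{ for all }s\ge0\},\tag{9}$$

so $\mathcal C$ is closed. Let $\mathcal C^+=\mathcal C\cap\{n_3>0\}$. This set contains the equilibrium $q_*=(b,-b)$, which represents straight flight along the axis.

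**Lemma 3.** The set $\mathcal C^+$ is invariant. On each of its orbits other than $q_*$, we have $n_3'>0$, the function $n_3$ maps $\mathbb R$ onto $(0,1)$, and $(n,u)\to q_*$ as $s\to\infty$.

*Proof.* **Part I.** We show $n_3'\ge0$. On a colliding trajectory with positive initial height $h=x_3$, the constant sign of $u_3$ must be negative. So $h$ decreases strictly to zero, and it is positive for all $s\in\mathbb R$. This proves invariance.

Put $w=x_1-\mathrm jx_2$ and $a=kS/(r^2v^2)$. The equations of motion are

$$\ddot w=\mathrm jkw/r^2+a\dot w,\qquad\ddot h=a\dot h.$$

Using $h$ as the independent variable eliminates $a$:

$$w_{hh}=\mathrm j\,\frac{k}{r^2\dot h^2}\,w.$$

Thus $\operatorname{Re}(\bar ww_{hh})=0$. For $\epsilon>0$, the function $f=(|w|^2+\epsilon)^{1/2}$ satisfies $ff_{hh}=|w_h|^2-f_h^2\ge0$. Letting $\epsilon\to0$ shows that $|w|$ is convex in $h$. It tends to zero with $h$, so $|w|/h$ is nondecreasing in $h$. Consequently $n_3=(1+|w|^2/h^2)^{-1/2}$ is nondecreasing in $s$.

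**Part II.** Suppose $n_3'=0$ at a point of $\mathcal C^+$. This is a minimum of $n_3'$ along the orbit, so $n_3''=0$. By (8) and (9), $\rho=-1$, that is, $u=-n$. At this point $S=0$ and $\dot S=-k\|n\times b\|^2$. But $S$ is nonincreasing by (5) and tends to zero, so it is never negative. Hence $n=b$, and the point is $q_*$.

**Part III.** The forward and backward limit sets of a nonconstant orbit in $\mathcal C^+$ are nonempty invariant subsets of $\mathcal C$. By monotonicity, $n_3$ is constant on each. By Part II, such a set equals $\{q_*\}$ if the constant is positive. This applies to the forward limit set. On the backward limit set the constant is less than one, so it must be zero. ∎

Next we linearize at $q_*$, in the coordinates $\nu=n_1-\mathrm jn_2$ and $\omega=u_1-\mathrm ju_2$. The linear part of (7) is

$$\nu'=\nu+\omega,\qquad\omega'=\mathrm jc\,\nu.\tag{10}$$

Its eigenvalues are $\lambda=\frac12(1+\sqrt{1+4\mathrm jc})$ and $1-\lambda$, where

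$$\mu:=\operatorname{Re}\lambda=\frac12+\frac12\sqrt{\frac{1+\sqrt{1+16c^2}}2}>1.\tag{11}$$

So $q_*$ is a hyperbolic saddle. By the stable manifold theorem, the points whose forward (backward) orbits stay near $q_*$ form a smooth, locally invariant manifold tangent to the stable (unstable) eigenspace. These two manifolds are graphs

$$\omega_{\rm s}(\nu)=-\lambda\nu+O(|\nu|^2),\qquad\omega_{\rm u}(\nu)=(\lambda-1)\nu+O(|\nu|^2).\tag{12}$$

**Lemma 4.** The set $\mathcal C^+$ is the graph of a smooth map on the hemisphere $\{n_3>0\}$.

*Proof.* By (9), the local stable manifold lies in $\mathcal C^+$, so $\mathcal C^+$ contains a nonconstant orbit. Take two such orbits. By Lemma 3, for a value of $n_3$ close enough to one, each has a point with that value in the local stable manifold. After a rotation about $b$, the two points have the same $n$. By (12) they then have the same $u$.

All nonconstant orbits in $\mathcal C^+$ are therefore rotations of a single one. Parametrize their union by $s$ and the rotation angle. Since $n_3'>0$ and $n_3$ runs through $(0,1)$, the map from these parameters to $n$ is a diffeomorphism onto $\{0<n_3<1\}$. Over $n=b$ there is only $q_*$, and smoothness there follows from (12). ∎

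**Theorem 1.** Consider one static point obstacle in $\mathbb R^3$ and the original CF force alone, with any unit vector $b$ and any $c=k/v^2>0$. There is a continuous map $H:\mathbb S^2\to\mathbb S^2$, depending only on $b$ and $c$, such that a robot with $0<r(0)\le d_{\max}$ collides if and only if

$$u(0)=H(n(0)).$$

Where $n\cdot b\ne0$, the map $H$ is smooth and the colliding trajectory arrives tangentially to the axis $\mathbb Rb$. Where $n\cdot b=0$,

$$H(n)=\frac{-n+c\,b\times n}{\sqrt{1+c^2}}.\tag{13}$$

*Proof.* Lemmas 3 and 4 cover $n_3>0$, and reflection covers $n_3<0$. Let $n_3=0$. If $u_3\ne0$, then $|x_3|$ increases and there is no collision. If $u_3=0$, the motion is planar. By [1, Thm. 1], it collides exactly when $R<0$, $S>0$ and $S+cR=0$, which is (13). Finally, $H$ is a map between compact spaces with the closed graph $\mathcal C$, so it is continuous. ∎

### C. Clearance

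We now quantify how a deviation from the colliding heading turns into distance from the obstacle.

**Theorem 2.** In the setting of Theorem 1, let $\mathcal K$ be a compact subset of $\{n\in\mathbb S^2:n\cdot b\ne0\}$. For all $n(0)\in\mathcal K$ and all headings $u(0)$,

$$\inf_t r(t)\asymp r(0)\,\|u(0)-H(n(0))\|^{1/\mu},$$

with $\mu$ from (11) and constants that depend only on $b$, $c$ and $\mathcal K$. In particular, for a uniformly random heading and $0<\delta\le r(0)$, the probability of coming within distance $\delta$ is $\asymp(\delta/r(0))^{2\mu}$.

The proof is in Appendix A. Straight flight gives the probability exponent $2$, so the CF force improves the exponent for every gain.

**Remark 1.** In the plane, write $(\rho,\sigma)=(\cos\psi,\sin\psi)$. Then $\psi'=-(\sigma+c\rho)$, and differentiation shows that $r^{1+c^2}(\sigma+c\rho)e^{c\psi}$ is constant. At the closest approach $|\sigma+c\rho|=1$. The clearance of an approaching planar robot is therefore $\asymp r(0)|\sigma(0)+c\rho(0)|^{1/(1+c^2)}$. By contrast, $\mu$ grows only like $\sqrt{c/2}$. For $c=10$, we have $1+c^2=101$ and $\mu\approx2.76$. A high gain thus protects much less in space than the planar analysis suggests.

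## IV. Collision Avoidance for Multiple Obstacles with Attractive Force

### A. Bounded Disturbances

Near one obstacle point, all other terms of (2) act as a bounded disturbance. The following is a 3D counterpart of [1, Thm. 2]. It has no gain restriction, although its constants are not explicit.

**Proposition 1.** For all $c,\epsilon>0$ there are $\delta,\kappa>0$ with the following property. Consider (3) with $\gamma\equiv1$ and $k/v(0)^2=c$. If $\|u(0)-H(n(0))\|\ge\epsilon$ and $Zr(0)\le\delta v(0)^2$, then there is a time $\tau\ge0$ with $R(\tau)\ge0$ and $r\ge\kappa r(0)$ on $[0,\tau]$.

*Proof.* The admitted pairs $(n,u)$ form a compact set disjoint from $\mathcal C$. By (9) and the forward invariance of $\{\rho>0\}$, there are $s_1,a>0$ such that all their undisturbed orbits satisfy $\rho(s_1)\ge a$.

The disturbed motion has $|(\log r)'|\le1$ and $|(v^2)'|\le2rZ$. Hence $v^2/v(0)^2=1+O(\delta)$ on $[0,s_1]$. The equation for $n$ is unchanged, and

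$$u'=\frac k{v^2}(n\times b+\sigma u)+\frac r{v^2}P(u)z$$

differs from (7) by $O(\delta)$. For small $\delta$, Gronwall's inequality gives $\rho(s_1)>0$. Take $\kappa=e^{-s_1}$. ∎

### B. Multiple Moving Obstacles

Proposition 1 leaves a small cone of headings undecided at each position. To show that the colliding states have measure zero, we follow volumes in the state space.

**Theorem 3.** Let $m\in\{2,3\}$, let Assumption 1 hold, and let the force be original or faded. There is a null set $\mathcal N\subset\mathbb R^{2m}$ with the following property. For every initial state outside $\mathcal N$ and every mode sequence, (2) has a unique solution on an interval $[0,T)$, this solution is collision free, and one of the following holds:

- (a) $T=\infty$.
- (b) $T<\infty$, $g\equiv1$, and $\inf\{v_i(t):t<T,\ r_i(t)\le d_{\max}\}=0$ for some $i$.

Alternative (b) reflects that (1) is undefined at zero relative speed. It cannot occur for a faded force. Corollary 1 below excludes it for the original force with static obstacles and a speed floor.

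There are countably many eventually constant mode sequences, and every sequence agrees with one of them on any given bounded interval. It therefore suffices to treat one fixed sequence.

Call $(t,x,\dot x)$ *regular* if the following hold for every $i$:

- $r_i>0$;
- $R_i\ne0$ if $r_i=d_{\max}$;
- $v_i>0$ if $r_i\le d_{\max}$ and $g\equiv1$.

Regular points form an open set, and almost every initial state is regular. Immediately after a regular point, each $\chi(r_i)$ is constant, with a value determined by $r_i$ and the sign of $R_i$. With these values fixed, (2) is locally Lipschitz in the state. So each regular initial state $q$ has a unique maximal solution through regular points, which we denote by $\Phi_t(q)$, $0\le t<T(q)$.

For a fixed vector $a\in\mathbb R^m$, we have $\operatorname{div}_y(P(y)a)=-(m-1)\,a\cdot y/\|y\|^2$. The velocity gradient of $g(v_i)$ is orthogonal to $F_i$. The CF terms therefore contribute

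$$\Delta=\sum_i\Delta_i,\qquad\Delta_i=(m-1)\,k\,\chi(r_i)\,g(v_i)\,\frac{S_i}{r_i^2v_i^2}\tag{14}$$

to the divergence in the state space. The quotient $S_i/r_i^2$ is exactly the quantity that Lemma 2 controls.

**Lemma 5.** For $M\in\mathbb N$, let $A_M$ be the set of regular initial states $q$ such that $T(q)\le M$ and, for all $t<T(q)$,

$$\|\Phi_t(q)\|\le M,\qquad\int_0^t\Delta(t',\Phi_{t'}(q))\,dt'\ge-M.$$

Then $A_M$ is a Borel set, and there is a constant $C_M$ such that, for all $t$ and all open sets $O$,

$$|\{q\in A_M:t<T(q),\ \Phi_t(q)\in O\}|\le C_M|O|.$$

The proof is in Appendix B.

*Proof of Theorem 3.* Call a regular state $q$ *bad* if $T=T(q)<\infty$ and (b) fails. We show that bad states form a null set.

**Part I.** The state is bounded on $[0,T)$ whenever $T<\infty$. Choose a smooth function $\varphi$ that equals one near the origin. Take its support so small that the functions $\varphi(\cdot-p_i(t))$ have disjoint supports for each $t\le T$. Put

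$$W(t,x)=\sum_i\varphi(x-p_i(t))\,\dot p_i(t),\qquad e=\dot x-W(t,x).$$

The field $W$ and its first derivatives are bounded. Near $p_i$ we have $e=\dot d_i\perp F_i$, and elsewhere $F_i$ is bounded. Assumption 1 thus gives

$$\frac d{dt}\big(\|x\|^2+\|e\|^2\big)\le C\big(1+\|x\|^2+\|e\|^2\big).$$

The claim follows from Gronwall's inequality. In particular, $x(t)$ converges as $t\uparrow T$.

**Part II.** Every bad state belongs to some $A_M$. Since (b) fails, $\chi(r_i)g(v_i)/v_i$ is bounded for each $i$. As $|S_i|\le r_iv_i$, the term $\Delta_i$ is bounded whenever $r_i$ is bounded away from zero.

*Case i): $r_i\to0$ for some $i$.* This index is unique, because the points are distinct. Near $T$ the mode is constant, and $d_i$ obeys (3) with a bounded disturbance. Since $|\dot v_i|\le Z$, the speed $v_i$ has a limit. If the limit is zero, the force is faded and $\Delta_i=0$ near $T$. Otherwise $v_i\ge v_*>0$ near $T$, and Lemma 2 gives

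$$\Delta_i\ge-\frac{(m-1)kZ}{2\eta v_*^2}.$$

*Case ii): all $r_i$ stay bounded away from zero.* Then $\Delta$ and $\ddot x$ are bounded, and the state converges. By maximality, its limit is not regular. Since (b) fails, the limit has $r_i=d_{\max}$ and $R_i=0$ for some $i$.

In both cases $\Delta$ is bounded below on $[0,T)$, which proves the claim.

**Part III.** Fix $M$. Let $O_\delta(t)$ be the open set of states of norm less than $M+1$ such that, for some $i$,

$$r_i<\delta\qquad\text{or}\qquad\max\{|r_i-d_{\max}|,|R_i|\}<\delta.$$

The first condition defines a set of volume $O(\delta^m)$. The second confines the position to a shell and the velocity to a slab, each of width $O(\delta)$. Thus $|O_\delta(t)|\le C\delta^2$ for small $\delta$ and all $t\le M$.

Let $\theta_\delta(q)$ be the measure of the set of times $t<T(q)$ with $\Phi_t(q)\in O_\delta(t)$. Lemma 5 and Fubini's theorem give $\int_{A_M}\theta_\delta\,dq\le C'\delta^2$. By Fatou's lemma,

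$$\liminf_{\ell\to\infty}\,\ell\,\theta_{1/\ell}(q)=0\quad\text{for almost all }q\in A_M.\tag{15}$$

For a bad state, either $r_i$ or the pair $(r_i-d_{\max},R_i)$ is Lipschitz in time and tends to zero at $T$, by the two cases above. So every bad $q\in A_M$ satisfies $\theta_\delta(q)\ge a\delta$ for some $a>0$ and all small $\delta$. By (15), these states form a null set. Taking the union over $M$ completes the proof. ∎

### C. Point Cloud Obstacles

Avoiding the sample points of a body does not prevent the robot from passing between them. We now treat the body itself.

Let the static obstacle be a compact set $K$, not necessarily convex or connected. Let $\beta$ be a probability measure with support $K$ that gives no mass to any sphere of radius $d_{\max}$. Consider clouds of $N$ points in $K$ whose empirical measures $\beta_N$ converge weakly to $\beta$. All points share one vector $b$, and $k$ does not depend on $N$. Off $K$, define

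$$\Psi(x)=\int\max\Big\{0,\log\frac{d_{\max}}{\|x-p\|}\Big\}\,d\beta(p).$$

**Theorem 4.** Fix $0<\delta<d_{\max}$, $0<\vartheta\le1$ and $T,Z,v_{\max}>0$. There is an $N_0$ such that the following holds for all $N\ge N_0$ and every solution of

$$\ddot x=\sum_i\chi(r_i)F_i+z(t),\qquad\|z\|\le Z,\quad\|\dot x\|\le v_{\max}.$$

If $\operatorname{dist}(x,K)$ falls from $d_{\max}$ to $\delta$ within a time $T$, then on the way the robot visits a point where

$$\|\nabla\Psi\times b\|<\vartheta\|\nabla\Psi\|.\tag{16}$$

In the plane there are no such points. Hence every such planar solution with $\operatorname{dist}(x(0),K)\ge d_{\max}$ keeps a distance greater than $\delta$ from $K$ for $t\le T$.

*Proof.* **Part I.** Let $L$ be the compact layer $\{\delta\le\operatorname{dist}(x,K)\le d_{\max}\}$. Put

$$E(x)=\int\chi(\|x-p\|)\frac{x-p}{\|x-p\|^2}\,d\beta(p),$$

and define $E_N$ in the same way from $\beta_N$. By dominated convergence, $E$ is continuous off $K$ and equals $-\nabla\Psi$.

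Suppose $x_N\to x$ in $L$. The integrands are uniformly bounded on $K$, and they converge uniformly outside any shell around the $\beta$-null sphere $\|x-p\|=d_{\max}$. Weak convergence therefore gives $E_N(x_N)\to E(x)$. So $E_N\to E$ uniformly on $L$.

At distance $d_{\max}$ from $K$ we have $\Psi=0$. Since $\beta$ has support $K$, we have $\Psi\ge\Psi_0>0$ on the compact set at distance $\delta$.

**Part II.** Put $A=E\times b$ and $A_N=E_N\times b$. The total CF force is $Nk\,PA_N$, where $P=P(\dot x)$. If $\dot x=0$, which is possible only with no point in range, set $P=I$.

Fix $\epsilon>0$ and a smooth field $\tilde A$ within $\epsilon$ of $A$ on $L$. For large $N$, the field $A_N$ is also within $\epsilon$ of $A$. Then

$$\tilde A\cdot PA_N\ge\tfrac12\|PA_N\|^2-\tfrac12\|P(\tilde A-A_N)\|^2\ge\tfrac12\|PA_N\|^2-2\epsilon^2.$$

Let $I$ be a time interval of length at most $T$ during which $x\in L$. Integrating

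$$\frac d{dt}(\dot x\cdot\tilde A)=Nk\,\tilde A\cdot PA_N+\tilde A\cdot z+\dot x\cdot(D\tilde A)\dot x$$

gives $\int_I\|PA_N\|^2dt\le4T\epsilon^2+C_\epsilon/N$, where $C_\epsilon$ depends neither on $N$ nor on the solution. By the Cauchy–Schwarz inequality, $\int_I\|PA\|\,dt\le4T\epsilon$ for all large $N$.

**Part III.** Since $E\perp A$, we have $E\times(\dot x\times A)=-(E\cdot\dot x)A$. Hence

$$|\dot\Psi|\,\|A\|\le\|E\|\,\|\dot x\|\,\|PA\|.$$

Wherever (16) fails, this gives $|\dot\Psi|\le v_{\max}\|PA\|/\vartheta$. A crossing of $L$ that takes time at most $T$ and avoids (16) would thus imply $\Psi_0\le4Tv_{\max}\epsilon/\vartheta$. This is false if $\epsilon$ was chosen small enough. ∎

**Remark 2.** The exception (16) is needed in 3D. Let $K$ be a ball, and consider the line through its center parallel to $b$. Take clouds that avoid this line and are symmetric under the half turn about it. Then $A_N=0$ on the line, and a robot flying along it passes through $K$ for every $N$.

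### D. Attractive Potential Field Force

The velocity limiting force of [1], [3] for a goal $x_g$ is

$$F_{\rm VLC}=-\nabla U(x)-k_v\dot x,\qquad\nabla U=\min\Big\{k_p,\frac{k_vv_{\max}}{\|x-x_g\|}\Big\}(x-x_g),$$

with $k_p,k_v>0$. In [1], it is multiplied by a factor $k_{\rm VLC}$ that is zero on

$$\mathcal Z=\{\dot x\cdot F_{\rm VLC}\le0,\ \|\dot x\|\le v_{\min},\ \|x-x_g\|>\xi\}$$

and one elsewhere, where $v_{\min},\xi>0$.

For static obstacles and any factor in $[0,1]$, the bound $\|\dot x\|\le v_{\max}$ is preserved, because $\dot x\cdot F_{\rm VLC}\le k_v\|\dot x\|(v_{\max}-\|\dot x\|)$. Then $\|F_{\rm VLC}\|\le2k_vv_{\max}$. So Proposition 1 and Theorem 4 apply with the discontinuous switch. Theorem 3 needs a regularized switch, an option also mentioned in [1].

**Corollary 1.** Let the obstacle points be static and distinct, with $\|p_i-x_g\|>d_{\max}+\xi$. Let $g\equiv1$ and $G=k_{\rm VLC}F_{\rm VLC}$, where $k_{\rm VLC}$ is a Lipschitz function of the state with values in $[0,1]$ that vanishes on $\mathcal Z$. Then, for almost all initial states and every mode sequence of field vectors, the solution exists and is collision free for all $t\ge0$.

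*Proof.* Suppose alternative (b) holds. Then there are times $t_\ell\uparrow T$ at which the robot is in sensor range and $0<\|\dot x(t_\ell)\|\to0$. The limit position is also in range, so $\|x-x_g\|>\xi$ on $[t_\ell,T)$ for some $\ell$. On this interval,

$$\frac d{dt}\|\dot x\|^2=2k_{\rm VLC}\,\dot x\cdot F_{\rm VLC}\ge0\quad\text{whenever }\|\dot x\|\le v_{\min}.$$

The speed therefore stays at least $\min\{v_{\min},\|\dot x(t_\ell)\|\}>0$, a contradiction. ∎

## V. Goal Convergence

Theorem 3 of [1] assumes that the attractive force respects a disturbance bound and that $k_{\rm VLC}=1$ from some time on. The second assumption cannot simply be dropped. A robot that recedes from the goal in $\mathcal Z$, with no obstacle ahead, coasts forever. One remedy is to keep the attractive force on and fade the CF force instead. If $g=1$ on $[v_{\min},\infty)$, this law agrees with that of [1] at all speeds above $v_{\min}$.

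**Theorem 5.** Let $m\in\{2,3\}$, and let the obstacle points be static, distinct and different from $x_g$. For almost all initial states and every mode sequence of field vectors, the solution exists for all $t\ge0$ and satisfies

$$\inf_{t\ge0}\min_ir_i(t)>0,\qquad(x,\dot x)\to(x_g,0),$$

in each of the following cases:

1. The force is faded and $G=F_{\rm VLC}$.
2. The assumptions of Corollary 1 hold, and $k_{\rm VLC}=1$ along the solution from some time on.

*Proof.* Theorem 3 and Corollary 1 give a global collision-free solution. As in [1], [4], the energy $V=\frac12\|\dot x\|^2+U$ eventually satisfies $\dot V=-k_v\|\dot x\|^2$. Hence the state is bounded and $\|\dot x\|^2$ is integrable. Its derivative $2\dot x\cdot F_{\rm VLC}$ is bounded, so $\dot x\to0$.

We claim that the CF force eventually vanishes. In the first case this follows from $g=0$ near zero. In the second case, at all late times $\|\dot x\|\le v_{\min}$ and the state lies outside $\mathcal Z$. Whenever $\|x-x_g\|>\xi$, we then have $\dot x\cdot F_{\rm VLC}>0$, so the speed increases and $U$ decreases. Since $\dot x\to0$, the robot must enter the ball $\|x-x_g\|\le\xi$. Since $U$ decreases outside this ball, the robot cannot leave it again. The ball is out of sensor range, which proves the claim.

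The remaining dynamics are $\ddot x=-\nabla U-k_v\dot x$, and LaSalle's principle gives convergence to $(x_g,0)$. Each $r_i$ is positive and continuous with a positive limit, so its infimum is positive. ∎

The first case concerns point obstacles only. A faded force does not deflect a slow robot, so it does not provide the protection of Theorem 4.

## VI. Conclusion

The exact planar collision condition of [1] extends to every magnetic field vector in space. For one static point, each position in range has a single colliding heading, and off the plane the clearance is governed by the exponent (11). A one-sided bound on the divergence then yields a null exceptional set for finitely many moving points and Lipschitz attractive forces, provided the relative speeds do not degenerate.

Two questions remain open. The discontinuous switch of [1] can collapse open sets of states onto the surface $\|\dot x\|=v_{\min}$, so our volume argument does not apply to it. Also, Theorem 4 is asymptotic and has a finite horizon, and in 3D it does not bound the measure of the trajectories that pass through the region (16).

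## Appendix

### A. Proof of Theorem 2

By reflection, assume $\mathcal K\subset\{n_3>0\}$. For $q=(n,u)$, let $D(q)=\inf_{s\ge0}r(s)/r(0)\le1$.

**Part I.** Since $|\rho|\le1$,

$$e^{-s}D(\phi_sq)\le D(q)\le e^sD(\phi_sq),\qquad s\ge0.\tag{17}$$

If $q\notin\mathcal C$, then $\rho(s_1)>0$ for some $s_1$, and the same holds for nearby states. All of them have $D\ge e^{-s_1}$. So $D$ has a positive lower bound on every compact set disjoint from $\mathcal C$.

**Part II.** Near $q_*$, put $y=\omega-\omega_{\rm s}(\nu)$ and $\zeta=\omega-\omega_{\rm u}(\nu)$. These are smooth coordinates, because $\lambda\ne1-\lambda$. The flow is tangent to $\{y=0\}$ and to $\{\zeta=0\}$. With $\alpha=|y|+|\zeta|$, equations (7), (10) and (12) give

$$y'=\lambda y+O(\alpha|y|),\qquad\zeta'=(1-\lambda)\zeta+O(\alpha|\zeta|),\qquad(\log r)'=-1+O(\alpha).$$

Take a box $B=\{|y|\le\delta_0,\ |\zeta|\le\delta_0\}$ so small that, inside it, $r$ decreases, $|y|$ grows at a uniform exponential rate, and $|\zeta|$ decays at a uniform exponential rate. By Theorem 1, $\mathcal C\cap B=\{y=0\}\cap B$.

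The exponential rates bound $\int\alpha\,ds$ uniformly over every stay in $B$. Since $(\log|y|+\mu\log r)'=O(\alpha)$, the product $|y|r^\mu$ changes only by a bounded factor during a stay.

An orbit with $y\ne0$ leaves $B$ through the face $\{|y|=\delta_0\}$. This face is compact and disjoint from $\mathcal C$, so $D\asymp1$ on it. Therefore

$$D(q)\asymp|y(q)|^{1/\mu},\qquad q\in B.\tag{18}$$

**Part III.** By Lemma 3 and compactness, some $\phi_{s_1}$ maps the graph of $H$ over $\mathcal K$ into the interior of $B$. Let $q=(n,u)$ with $n\in\mathcal K$, and put $\epsilon=\|u-H(n)\|$. If $\epsilon$ is below a fixed threshold, then $\phi_{s_1}q\in B$ and

$$|y(\phi_{s_1}q)|\asymp\operatorname{dist}(\phi_{s_1}q,\mathcal C)\asymp\operatorname{dist}(q,\mathcal C)\asymp\epsilon.$$

The outer relations hold because $H$ is Lipschitz on compact subsets of the open hemisphere. The middle one holds because $\phi_{s_1}$ is bi-Lipschitz and preserves $\mathcal C$. Now (17) and (18) give $D(q)\asymp\epsilon^{1/\mu}$. Above the threshold, this follows from Part I.

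Finally, the headings with $D\le\delta/r(0)$ contain a spherical cap of radius $\asymp(\delta/r(0))^\mu$ and are contained in another. This gives the probability. ∎

### B. Proof of Lemma 5

**Part I.** Replace $\chi$ by smooth functions $\chi^\ell$ with values in $[0,1]$ that differ from $\chi$ only within $1/\ell$ of $d_{\max}$. Replace $G$ by its mollifications $G^\ell$ in the state variables. Let $\Phi^\ell$ and $\Delta^\ell$ be the resulting flow and the corresponding expression (14).

Fix $t<T(q)$. We claim that $\Phi^\ell(q)$ exists on $[0,t]$ for large $\ell$ and converges uniformly to $\Phi(q)$. Take a compact tube of regular points around the latter trajectory. For large $\ell$, the right-hand sides are defined and uniformly bounded on this tube. The approximate solutions, stopped when they reach its boundary, are thus uniformly Lipschitz.

Any subsequential limit consists of regular points, and its position has its velocity as derivative. It therefore meets the spheres $r_i=d_{\max}$ only finitely often. At all other times the right-hand sides converge, so the limit solves (2) up to the limiting stopping time. By uniqueness it is a piece of $\Phi(q)$, which does not reach the boundary of the tube. This proves the claim.

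The same argument applies to exact solutions with initial states $q_\ell\to q$. Hence $\{(t,q):t<T(q)\}$ is open and $\Phi$ is continuous on it. The conditions defining $A_M$ need only be checked at rational times, so $A_M$ is Borel.

**Part II.** For $t\le M$ and states of norm at most $M+1$, Assumption 1 gives $|\operatorname{div}_{\dot x}G^\ell|\le L_M$, uniformly in $\ell$. By Part I and dominated convergence, the integral of $\Delta^\ell$ along $\Phi^\ell(q)$ converges to that of $\Delta$ along $\Phi(q)$. For $q\in A_M$ and $t<T(q)$, Liouville's formula then gives

$$\liminf_{\ell\to\infty}\det D\Phi^\ell_t(q)\ge e^{-M-ML_M}.$$

Each $\Phi^\ell_t$ is injective and $C^1$ on its domain. A change of variables over that domain yields

$$\int\mathbf 1_O(\Phi_t^\ell(q))\,\det D\Phi_t^\ell(q)\,dq\le|O|.$$

Since $O$ is open, $\Phi_t(q)\in O$ implies $\Phi^\ell_t(q)\in O$ for large $\ell$. Fatou's lemma proves the assertion with $C_M=e^{M+ML_M}$. ∎
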